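\documentclass[preprint,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\B}{\mathfrak{B}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Indices for preventive maintenance with a fixed repair law: a short proof by optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the indexability theorem of Ruiz-Hern\'andez, Pinar-P\'erez and Delgado-G\'omez for discounted machine maintenance with bounded costs. The proof applies whenever the state after an intervention has a fixed distribution, a condition implied by their assumptions when these hold exactly. It expresses the Whittle index as an explicit, strictly increasing function of a Gittins index, which gives indexability and the agreement of the two orderings in one step. Their equation for the index follows if and only if the maintenance cycle that they take to be optimal is indeed optimal. No result from Gittins index theory is needed, nor any continuity argument. When the repair law is only nearly fixed, we prove indexability and an error bound for the index, and show by example that the exact formula and the ordering can fail.
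\end{abstract}

\end{frontmatter}

\section{Introduction}

A maintenance crew that looks after many deteriorating machines can attend to only a few of them in each period. An index policy settles this choice by giving each machine a score that depends on its state of wear, and serving the machines with the highest scores. Whittle's score is the charge per intervention at which a machine, considered alone, ceases to be worth maintaining. It is meaningful when the machine is \emph{indexable}, that is, when operation remains optimal in a state as the charge is raised.

Ruiz-Hern\'andez, Pinar-P\'erez and Delgado-G\'omez \cite{RPD} apply this approach to interventions with a random outcome. Their main result, Theorem~1 of \cite{RPD}, has three parts: the machine is indexable; the index of state $x$ solves an equation $G(x)=\B(x,W)$, where $G$ is a Gittins index and $\B$ is the cost of always intervening at $x$; and the Whittle and Gittins indices rank the states in the same way.

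We prove the three parts together. The idea is to solve for the charge $W$ in terms of the total cost $g$ of paying that charge and continuing optimally after the intervention. The result is $W=\varphi(g)$, where $\varphi$ is a supremum of increasing affine functions, and the index is then $\varphi(G(x))$.

Two points about the hypotheses should be made at the outset. First, we require the distribution of the state after an intervention to be the same from every state. This follows from the assumptions of \cite{RPD} when their ``almost surely'' is taken literally. If it is read only approximately, the second and third parts are false. Second, the derivation in \cite{RPD} takes the policy behind $\B$ to be cost minimising. We need this premise only for the second part, where it is also necessary.

\section{Literature Review}

Index policies go back to Gittins \cite{Gittins}. Whittle \cite{Whittle80} analysed the Gittins index through a stopping problem with a variable retirement payment, and later introduced restless bandits and indexability \cite{Whittle88}. Ni\~no-Mora \cite{NinoMora} surveys the methods available for establishing that property.

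The closest predecessor of \cite{RPD}, and of this article, is the work of Glazebrook, Ruiz-Hern\'andez and Kirkbride \cite{GRK} on perfect interventions. The idea of comparing $G(x)$ with the charge plus the cost of a renewed machine is theirs. In that line of proof, which \cite{RPD} follows, one writes the latter cost as a renewal ratio and shows that it is continuous and strictly increasing in $W$. One then appeals to Gittins index theory for a stopping time that attains $G(x)$, and identifies the index as the root of an equation.

Akbarzadeh and Mahajan \cite{AM} prove indexability for an arbitrary fixed repair law, which they call a controlled restart. They deduce it from a general criterion, based on several characterisations of the passive set and on bounds for the value function in terms of discounted numbers of activations. They also give a sufficient condition covering repair laws that vary little with the state.

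Indexability for a fixed repair law is therefore known, and our main contribution is the shorter argument. We keep the comparison of \cite{GRK} and treat $g$ as a retirement payment in the sense of \cite{Whittle80}. Expressing $W$ through $g$ lets the whole proof run at a single, arbitrary charge. It requires no study of how the optimal cost varies with $W$, no activation counts, and no attainment of the infimum defining $G$. Section~\ref{sec:model} describes the model and Section~\ref{sec:index} contains the proof. Section~\ref{sec:formulas} treats gradual deterioration and nearly fixed repair laws, Section~\ref{sec:examples} tests the hypotheses on three small machines, and Section~\ref{sec:conc} concludes.

\section{The Maintenance Problem with Imperfect Interventions}\label{sec:model}

Since each machine is indexed separately, we consider just one. In every period it is either operated, at a cost that depends on its wear, or maintained, after which its wear is random.

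\subsection{Mathematical Formulation}

The state space is $S=\{0,1,\ldots\}$, finite or infinite, with $0$ standing for a new machine. The discount factor is $\beta\in(0,1)$. Operation in state $x$ costs $K(x)$ and has transition matrix $P^0$. Intervention costs $C(x)+W$, where $W\in\R$ is the charge, and has transition matrix $P^1$. The functions $K$ and $C$ are bounded. We write $Pf(x)=\sum_yP(x,y)f(y)$ for a matrix $P$, and $\nu f=\sum_y\nu(y)f(y)$ for a distribution $\nu$.

Let $d\in\{0,1\}$ be the number of periods that an intervention takes. If $d=0$, the maintained machine is operated in the same period. The optimality equations are
\begin{equation}\label{eq:opt}
V=\min\{Q,I\},\qquad Q=K+\beta P^0V,\qquad I=C+W+P^1R,
\end{equation}
where $R=\beta V$ if $d=1$ and $R=Q$ if $d=0$. Thus $Q$ and $I$ are the costs of operating and of intervening, with optimal decisions afterwards. In both cases $V$ is the unique bounded fixed point of a monotone $\beta$-contraction. We carry both conventions because both occur in \cite{RPD}: its optimality equation (2) has $d=1$, whereas its formula (3) for the cost of a cycle has $d=0$.

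\begin{definition}[\textbf{Indexability and Whittle index}]
The operation set at charge $W$ is $\Pi(W)=\{x:Q(x)\le I(x)\}$. The machine is indexable if $\Pi(W)\subseteq\Pi(W')$ whenever $W\le W'$. In that case the Whittle index, or $W$-index, of state $x$ is $W(x)=\inf\{W:x\in\Pi(W)\}$.
\end{definition}

Let $(X_t)_{t\ge0}$ be the Markov chain with matrix $P^0$. Stopping times refer to this chain and may be infinite, in which case terms containing $\beta^\tau$ are zero. For an initial state or distribution $\nu$, put
\[
J(\nu,\tau,g)=E_\nu\Big[\sum_{t<\tau}\beta^tK(X_t)+\beta^\tau\big(C(X_\tau)+g\big)\Big].
\]
This is the cost of operating until $\tau$ and then paying for the maintenance work together with a lump sum $g$.

\section{Indices and Indexability Analysis}\label{sec:index}

We first recall the two quantities that the theorem compares, together with the hypotheses under which \cite{RPD} introduces them.

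\subsection{Intervening now: the quantity $\B(x,W)$}

The maintenance cycle of \cite[Section 4.1]{RPD} presupposes that an intervention lowers the wear and that the wear can come back.

\begin{assumption}\label{ass:return}
An intervention in a state $x\ge1$ leads to a state $y<x$ from which $x$ can be reached under operation. An intervention in state $0$ leads to $0$.
\end{assumption}

The \emph{$\B$-policy for $x$} intervenes each time the machine returns to $x$, and operates otherwise. Let $\mu_x=P^1(x,\cdot)$ and $\tau_x=\inf\{t\ge1-d:X_t=x\}$. The charge for an intervention at $x$, plus all later costs of this policy, is the solution $b$ of $b=W+\beta^dJ(\mu_x,\tau_x,b)$, namely
\begin{equation}\label{eq:B}
\B(x,W)=\frac{W+\beta^dJ(\mu_x,\tau_x,0)}{1-E_{\mu_x}\beta^{d+\tau_x}}.
\end{equation}
For $d=0$ this is the quantity defined by (3) and (4) in \cite{RPD}. The corresponding cost under optimal decisions is $W+\mu_xR$. Accordingly, the $\B$-policy for $x$ is \emph{cost minimising at charge $W$} when
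\begin{equation}\label{eq:premise}
\B(x,W)=W+\mu_xR.
\end{equation}
This is the premise adopted in \cite[Sections 4.1 and 4.3]{RPD}. Assumption~1 of that paper, which says that the optimality of intervening at $x$ does not depend on the initial state, is automatic from \eqref{eq:opt}.

\subsection{Intervening later: the quantity $G(x)$}

\begin{definition}[\textbf{Gittins index for operation}]
For $x\in S$,
\[
G(x)=\inf_{\tau\ge1}r(x,\tau),\qquad r(x,\tau)=\frac{J(x,\tau,0)-C(x)}{1-E_x\beta^\tau}.
\]
\end{definition}

The denominators lie in $[1-\beta,1]$, so $G$ is bounded. The next hypothesis is Assumption~2 of \cite{RPD}. It is phrased there both with ``$\approx0$'' and with ``almost surely''. We take the exact form here and return to the approximate one in Section~\ref{sec:formulas}.

\begin{assumption}\label{ass:later}
If $z$ can be reached from $x\ge1$ under operation, then an intervention in $z$ leads almost surely to a state below $x$.
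\end{assumption}

\begin{proposition}\label{prop:fixed}
Under Assumptions \ref{ass:return} and \ref{ass:later}, all rows of $P^1$ coincide. In fact $P^1(x,0)=1$ for every $x$.
\end{proposition}

\begin{proof}
Suppose that $P^1(x,y)>0$ with $y\ge1$. By Assumption~\ref{ass:return}, $x$ can be reached from $y$. By Assumption~\ref{ass:later}, an intervention in $x$ then leads below $y$, a contradiction.
\end{proof}

It therefore suffices to treat a \emph{fixed repair law}: $P^1(x,\cdot)=\mu$ for all $x$. We let $\mu$ be arbitrary, so that interventions may be imperfect.

\subsection{W-Indices}

Our only tool is the standard verification argument of optimal stopping, which we include for completeness. It holds for any $P^1$.

\begin{lemma}\label{lem:stop}
Fix $W$, an initial distribution $\nu$ and $k\in\{0,1\}$. The minimum of
\begin{equation}\label{eq:stop}
E_\nu\Big[\sum_{t<\tau}\beta^tK(X_t)+\beta^\tau I(X_\tau)\Big]
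\end{equation}
over stopping times $\tau\ge k$ is $\nu V$ if $k=0$, and $\nu Q$ if $k=1$.
\end{lemma}

\begin{proof}
Sum $\beta^tV(X_t)-\beta^{t+1}V(X_{t+1})$ over $t<\tau$ and take expectations. By the Markov property and $\beta P^0V=Q-K$, the cost \eqref{eq:stop} equals
\begin{equation}\label{eq:tele}
\nu V+E_\nu\Big[\sum_{t<\tau}\beta^t(Q-V)(X_t)+\beta^\tau(I-V)(X_\tau)\Big].
\end{equation}
If $k=1$, the term $t=0$ is always present and turns $\nu V$ into $\nu Q$. The other terms in the expectation are nonnegative, and they vanish when $\tau$ is the first $t\ge k$ with $I(X_t)=V(X_t)$.
\end{proof}

For a distribution $\mu$, define
\begin{equation}\label{eq:phi}
\varphi_\mu(g)=\sup_{\tau\ge1-d}\big\{g-\beta^dJ(\mu,\tau,g)\big\},\qquad g\in\R.
\end{equation}
The functions in braces are affine in $g$, with uniformly bounded intercepts and with slopes $1-E_\mu\beta^{d+\tau}\in[1-\beta,1]$. Hence $\varphi_\mu$ is finite and strictly increasing.

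\begin{theorem}[\textbf{Indexability and indices}]\label{thm:main}
Suppose that the machine has a fixed repair law $\mu$, as it does under Assumptions \ref{ass:return} and \ref{ass:later}.
\begin{enumerate}[a)]
\item The machine is indexable, and $W(x)=\varphi_\mu(G(x))$ for all $x\in S$.
\item The equation $G(x)=\B(x,W)$ has a unique solution in $W$. This solution is $W(x)$ if, and only if, the $\B$-policy for $x$ is cost minimising at charge $W(x)$.
\item For all $x,y\in S$, we have $W(x)\le W(y)$ if and only if $G(x)\le G(y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $W$ and put $g=W+\mu R$. Then $I=C+g$, so the cost \eqref{eq:stop} is $J(\nu,\tau,g)$. We apply Lemma~\ref{lem:stop} twice. With $\nu=\mu$ and $k=1-d$ it gives
\begin{equation}\label{eq:first}
W=g-\mu R=g-\beta^d\min_{\tau\ge1-d}J(\mu,\tau,g)=\varphi_\mu(g).
\end{equation}
With initial state $x$ and $k=1$ it gives
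\begin{equation}\label{eq:second}
Q(x)-I(x)=\min_{\tau\ge1}\,(1-E_x\beta^\tau)\big(r(x,\tau)-g\big).
\end{equation}
The first factor lies in $[1-\beta,1]$, so this minimum is positive, zero or negative according as $G(x)-g$ is. Since $\varphi_\mu$ is strictly increasing, \eqref{eq:first} yields
\begin{equation}\label{eq:sign}
\sgn\big(Q(x)-I(x)\big)=\sgn\big(G(x)-g\big)=\sgn\big(\varphi_\mu(G(x))-W\big).
\end{equation}
Thus $\Pi(W)=\{x:\varphi_\mu(G(x))\le W\}$, which proves (a) and (c).

The solution in (b) exists and is unique because \eqref{eq:B} is affine in $W$ with positive slope. At $W=W(x)$, \eqref{eq:sign} gives $g=G(x)$, so condition \eqref{eq:premise} reads $\B(x,W(x))=G(x)$.
\end{proof}

\noindent\textbf{Comment.}
This completes the proof of the theorem of \cite{RPD}. Nothing has been assumed about $P^0$ beyond what is needed to fix the repair law, and the costs need not be monotone. The remaining sections examine the scope of the theorem and play no part in its proof.

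\section{Expressions for the $W$-indices}\label{sec:formulas}

Write $\widehat W(x)$ for the solution of $G(x)=\B(x,W)$. By \eqref{eq:B},
\begin{equation}\label{eq:hat}
\widehat W(x)=G(x)-\beta^dJ\big(\mu_x,\tau_x,G(x)\big).
\end{equation}
For $d=0$ this is the index formula in Theorem~2 of \cite{RPD}. For a fixed repair law it is the term $\tau=\tau_x$ of the supremum defining $\varphi_\mu(G(x))$, so $\widehat W(x)\le W(x)$. Whether equality holds can be decided from $G$ and the transition probabilities. We call operation \emph{right skip free} if $P^0(y,z)=0$ for $z>y+1$.

\begin{corollary}\label{cor:skip}
For a fixed repair law $\mu$, we have $W(x)=\widehat W(x)$ if and only if, almost surely for the chain started from $\mu$,
\begin{equation}\label{eq:crit}
G(X_t)\le G(x)\qquad\text{for } 1-d\le t<\tau_x.
\end{equation}
In particular, equality holds if operation is right skip free, $G$ is nondecreasing, and $\mu$ is concentrated below $x$.
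\end{corollary}

\begin{proof}
Take $W=W(x)$, so that $g=G(x)$ and $I(x)=V(x)$. Equality means that $\tau_x$ attains the minimum in \eqref{eq:first}. By \eqref{eq:tele}, it does so exactly when $Q(X_t)=V(X_t)$ almost surely for $1-d\le t<\tau_x$. By \eqref{eq:sign}, this is \eqref{eq:crit}. Finally, a right skip free chain that starts below $x$ stays below $x$ before time $\tau_x$.
\end{proof}

\subsection*{Nearly Fixed Repair Laws}

To give the approximate form of Assumption~\ref{ass:later} a quantitative meaning, we let the rows of $P^1$ differ slightly. Put
\[
\varepsilon=\sup_{x,z}\frac12\sum_y\big|P^1(x,y)-P^1(z,y)\big|,\qquad
L=\frac{\sup|K|}{1-\beta}+\sup|C|.
\]
With $\osc f=\sup f-\inf f$, we have $\osc(P^1f)\le\varepsilon\osc f$ for bounded $f$. The indexability statement below is a variant of Proposition~2 of \cite{AM}, with a different measure of the distance between rows.

\begin{proposition}\label{prop:near}
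If $\varepsilon\le(1-\beta)/\beta$, the machine is indexable and
\[
\big|W(x)-\varphi_{\mu_x}(G(x))\big|\le\frac{4\varepsilon L}{1-\beta},\qquad x\in S.
\]
If, in addition, operation is right skip free, $G$ is nondecreasing and $\mu_x$ is concentrated below $x$, then $\varphi_{\mu_x}(G(x))=\widehat W(x)$.
\end{proposition}

\begin{proof}
The hypothesis says that $1-\varepsilon\beta\ge\beta$. Raise the charge, denote the resulting increments by $\Delta$, and let $m=\sup\Delta V$. Monotonicity of \eqref{eq:opt} gives $\Delta V\ge0$. Hence $\Delta Q$ and $\Delta R$ take values in $[0,\beta m]$, and $\Delta I\ge0$. From $\Delta V\le\max\{\Delta Q,\Delta I\}$ and $\beta<1$ we get $m\le\sup\Delta I$. As $\osc\Delta I\le\varepsilon\beta m$,
\[
\Delta I\ge(1-\varepsilon\beta)m\ge\beta m\ge\Delta Q.
\]
So $Q-I$ is nonincreasing in the charge, and the machine is indexable.

Now fix $W$, and put $h=W+P^1R$ and $\eta=\osc h$. By Lemma~\ref{lem:stop}, $V(y)$ is within $L$ of $\inf_{\tau\ge0}E_y[\beta^\tau h(X_\tau)]$, which lies between $\min\{0,\inf h\}$ and $\min\{0,\sup h\}$. Therefore $\osc V\le2L+\eta$. Since $\sup|K|\le(1-\beta)L$, it follows that $\osc R\le2L+\beta\eta$ for either value of $d$. Thus $\eta\le\varepsilon(2L+\beta\eta)$, and
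\[
\beta\eta\le(1-\varepsilon\beta)\eta\le2\varepsilon L.
\]

Fix $x$ and let $g=h(x)$. Replacing $I=C+h$ by $C+g$ changes \eqref{eq:stop} by at most $\eta E_\nu\beta^\tau$. Hence \eqref{eq:first}, with $\mu=\mu_x$, and \eqref{eq:second}, with an infimum, each hold up to an error of at most $\beta\eta$. If $x\in\Pi(W)$, the second gives $G(x)\le g+\beta\eta/(1-\beta)$. The function $\varphi_{\mu_x}$ is increasing and $1$-Lipschitz, so the first gives
\[
\varphi_{\mu_x}(G(x))\le W+\beta\eta+\frac{\beta\eta}{1-\beta}\le W+\frac{4\varepsilon L}{1-\beta}.
\]
If $x\notin\Pi(W)$, we obtain in the same way $G(x)\ge g-\beta\eta/(1-\beta)$ and $\varphi_{\mu_x}(G(x))\ge W-4\varepsilon L/(1-\beta)$. These two implications hold for every $W$ and give the bound on $W(x)$.

For the last claim, replace every row of $P^1$ by $\mu_x$. This changes neither $G$ nor $\widehat W(x)$, and Theorem~\ref{thm:main} and Corollary~\ref{cor:skip} apply to the new machine.
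\end{proof}

\section{Numerical Examples}\label{sec:examples}

Three machines, small enough to be checked by hand, show why the hypotheses are there. All have nondecreasing costs and right skip free operation.

\subsection{The $\B$-Policy Need Not Be Cost Minimising}

Let $S=\{0,1,2\}$ and $\beta=1/2$, and let operation follow the path $0\to1\to2\to2$. Take perfect interventions, $K=(0,1,1)$ and $C=(0,0,1)$. Assumptions \ref{ass:return} and \ref{ass:later} hold, but $G(1)=2$ exceeds $G(2)=1$. The cost $J(0,\tau,1)$ equals $1/2$ for $\tau=1$ and equals $1$ for every other $\tau$. Consequently
\[
W(2)=1-\beta^d/2,\qquad \widehat W(2)=1-\beta^d.
\]
The premise in part (b) thus does not follow from the other assumptions.

\subsection{A Small Imperfection Can Change the Ordering}

Keep $S$, $\beta$ and $P^0$. For $0<\varepsilon<1/2$, put $c=1+\varepsilon/4$, $K=(0,1,c)$ and $C=0$, so that $G=(0,2,2c)$ is strictly increasing. Interventions are perfect in states $0$ and $1$, while $\mu_2=(1-\varepsilon,\varepsilon,0)$. The machine is indexable by Proposition~\ref{prop:near}.

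The cost of never intervening is $U=\big((1+c)/2,\,1+c,\,2c\big)$. It solves \eqref{eq:opt} exactly when $W\ge w(x)$ for all $x$, where $w=U-\beta^dP^1U$. We have $w(1)>w(0)$ and
\[
w(1)-w(2)=\beta^d\varepsilon\,\frac{1+c}{2}-\frac{\varepsilon}{4}>0.
\]
At $W=w(1)$, operation is therefore optimal everywhere, and strictly so in states $0$ and $2$. The fixed point of \eqref{eq:opt} depends continuously on $W$, so these two states remain in $\Pi(W)$ at slightly lower charges. State $1$ does not, since otherwise $V=U$. Hence $W(1)=w(1)>W(2)$, contrary to the ordering in part (c). Moreover
\[
W(1)=(1+c)(1-\beta^{d+1})>2(1-\beta^{d+1})=\widehat W(1),
\]
although the $\B$-policy for state $1$ uses only optimal actions at charge $W(1)$. Parts (b) and (c) can thus fail however small $\varepsilon$ is.

\subsection{A Large Imperfection Can Destroy Indexability}

Let $S=\{0,1,2,3\}$, $d=1$, $\beta=0.99$, $K=(0,1,2,100)$ and $C=0$. Operation moves state $2$ to state $3$ and leaves the other states unchanged. Interventions are perfect in states $0$ and $1$, and
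\[
\mu_2=(0.5,\,0.5,\,0,\,0),\qquad \mu_3=(0.8,\,0.1,\,0.1,\,0).
\]
For $W\ge100$ we have $V(0)=0$ and $V(1)=100$. At $W=100$,
\[
I(2)=149.5,\qquad V(3)\le100+0.099\,(100+149.5)<125,
\]
so $Q(2)<126<I(2)$. At $W=1000$, substitution shows that
\[
V=(0,\ 100,\ 1049.5,\ 1113.8005)
\]
solves \eqref{eq:opt}, with $Q(2)>1104>I(2)$. State $2$ lies in $\Pi(100)$ but not in $\Pi(1000)$, so the machine is not indexable.

Both comparisons are strict and survive a small change in the transition probabilities. We may therefore also arrange that $P^0(0,1)=P^0(1,2)>0$ and that $P^1(x,y)$ is strictly decreasing in $y<x$. The perturbed machine satisfies Assumption~\ref{ass:return}, its Gittins index $G=K/(1-\beta)$ is strictly increasing, and it is still not indexable.

\section{Conclusions}\label{sec:conc}

For a machine with bounded costs and a fixed repair law, the indexability theorem comes from one stopping problem read from two starting points. Started from the repair law, it gives the charge as $\varphi_\mu(g)$. Started from $x$, it shows that operation is optimal exactly when $G(x)\le g$. The Whittle index is then $\varphi_\mu(G(x))$, and it solves $G(x)=\B(x,W)$ precisely when the cycle through $x$ is optimal at that charge.

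When the repair law varies little with the state, indexability persists and the formula holds up to an explicit error. For general state-dependent repair laws indexability can fail, even with a strictly increasing Gittins index, and has to be verified separately.

\end{document}
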